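\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\bal}{\operatorname{bal}}
\newcommand{\RS}{\operatorname{RS}}

\begin{document}

\title{Approximate Stable Flows in Piecewise Polynomial Networks in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stable flows in a capacitated digraph whose vertices rank their edges and convert inflow to outflow by monotone mappings. Lin and Nguyen showed that for piecewise linear mappings a stable flow exists and can be found with a nearly linear number of arithmetic operations. We extend nearly linear time to nonlinear mappings. If the network has $m$ edges and the mappings consist of $K$ polynomial segments, we compute an $\eps$-stable flow deterministically in $m+K$ bit operations, up to a factor polynomial in the degree, the bit length of a coefficient or capacity, and $\log((m+K)/\eps)$. The same holds for a class of piecewise analytic mappings that includes powers, logarithms and exponentials. Some restriction on the mappings is necessary. Stable flows exist for all monotone mappings, but when these are given by an evaluation oracle, finding a $1/(12n)$-stable flow in a network with $n$ vertices and $O(n)$ edges can require $\Omega(n^{1.1})$ evaluations, even with randomization.
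\end{abstract}

\section{Introduction}

Gale and Shapley \cite{GS} proved that every marriage market has a matching that no pair wants to leave, and their algorithm finds one in time linear in the length of the preference lists. The existence theorem has since been carried over to divisible goods \cite{BB} and to supply chains \cite{Ost}. In Fleiner's stable flow problem \cite{Fle}, the agents are the vertices of a digraph, the contracts are its capacitated edges, and each agent ranks its purchases and its sales. A flow is stable if no chain of agents would like to trade more along a walk. Such a flow can still be found in nearly linear time \cite{Fle,DM}.

Fleiner's agents sell exactly as much as they buy. To model production and losses, Lin and Nguyen \cite{LN} let the outflow of a vertex be a monotone piecewise linear mapping of its inflow. Their main result is that a stable flow exists and can be found in $O((m+K)\log n)$ arithmetic operations, where $n$, $m$ and $K$ count the vertices, the edges and the linear segments.

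The usual production functions, such as $\sqrt{x}$ or $\log(1+x)$, are not piecewise linear. One can replace them by polygons, but even a parabola needs on the order of $\eps^{-1/2}$ segments for accuracy $\eps$. The running time is then exponential in the number of correct digits. One can also keep the mappings and evaluate them one by one along each augmenting path, but this loses a factor of up to $n$. The nearly linear bound rests on the fact that a composition of affine functions is affine, so that a whole path has a short description. A composition of $n$ quadratic functions has degree $2^n$.

We show that nearly linear time and high accuracy can be had together. Suppose that the mappings are monotone and consist of $K$ polynomial segments of degree at most $D$, and that every coefficient and capacity has at most $b$ bits. Our main result, Theorem~\ref{thm:main}, is a deterministic algorithm that finds an $\eps$-stable flow in
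\[
(m+K)\cdot\Bigl(D+b+\log\frac{m+K}{\eps}\Bigr)^{O(1)}
\]
bit operations. The tolerance $\eps$ applies only to the mappings; capacities and preferences are treated exactly. The graph may have cycles. The mappings need not be convex or concave, and may have horizontal and vertical segments. Corollary~\ref{cor:analytic} extends the bound to piecewise analytic mappings with bounded complex extensions and computable Taylor coefficients.

To our knowledge, a nearly linear bound on bit operations is new even for linear mappings. It cannot hold for exact solutions, which may take $\Omega(n^2)$ bits to write down in the linear case and exponentially many in the quadratic case (Example~\ref{ex:path}). We do not improve the arithmetic bound of \cite{LN} for exact piecewise linear solutions.

The main idea is to parametrize a path by the total distance that its agents move along their curves, and not by the amount of flow that enters it. In this parameter, two well-behaved curves in series form a curve that is almost as well behaved (Lemma~\ref{lem:series}). A path of any length can therefore be described, for one unit of movement, by two polynomials of polylogarithmic degree. The descriptions expire, but the total movement in the whole algorithm is nearly linear, and this pays for replacing them.

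Our second result shows that monotonicity alone is not enough. If the mappings are arbitrary monotone functions given by an oracle, then $\Omega(n^{1.1})$ evaluations are needed on networks with $O(n)$ edges, capacities $O(n)$ and $\eps=1/(12n)$ (Theorem~\ref{thm:lower}).

Section~\ref{sec:prelim} gives the definitions, and Section~\ref{sec:exist} shows existence for all monotone mappings. Section~\ref{sec:reduce} reduces the problem to networks of well-behaved curves. Section~\ref{sec:alg} presents and analyzes the algorithm. Section~\ref{sec:lower} proves the lower bound. The more routine proofs are in the appendix.

\subsubsection*{Related Work}

The closest paper is \cite{LN}. Its running time comes from a reduction to the generalized stable allocation problem of Dean and Swar \cite{DS}. Their algorithm, like that of Dean and Munshi \cite{DM}, keeps the current proposals and rejections in the dynamic trees of Sleator and Tarjan \cite{ST}. Cseh and Matuschke \cite{CM} and Karzanov \cite{Kar} give direct $O(nm)$ algorithms under flow conservation. The proposal and rejection scheme of Section~\ref{sec:pointers} and the use of dynamic trees come from these papers. Our contribution is the treatment of nonlinear paths. It borrows the quantity $P''/P'$ from the distortion estimates of one-dimensional dynamics \cite{MS}, and the idea of expiring descriptions from kinetic data structures \cite{BGH}.

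Our existence proof adapts the standard fixed point argument for trading networks \cite{Ost,FJTT}, and we claim no novelty for its method. V\'egh \cite{Veg} gives a polynomial algorithm for flows with concave gains, which is an optimization problem without preferences. Besting, Hoefer and Huth \cite{BHH} compute clearing states of financial networks with piecewise linear payments, and treat other monotone payments by piecewise linear approximation.

Liu and Wang \cite{LW} and Chen, Gao, Li, Rubinstein and Yannakakis \cite{CGLRY} recently proved strong query lower bounds for Tarski fixed points. The recursion in Section~\ref{sec:lower}, with a reflected copy and separate copies for odd and even positions, is that of \cite{LW}. We realize it in a sparse network whose only unknowns are functions of one variable, and analyze it with a composition theorem of Ben-David and Kothari \cite{BK}.

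\section{Preliminaries}\label{sec:prelim}

\subsection{Stable Flow}\label{sec:classic}

A network consists of a simple digraph $G=(V\cup\{s,t\},E)$ and positive capacities $c(e)$. No edge enters $s$ and none leaves $t$. Each $v\in V$ has a strict order $\succ_v$ on its incoming edges and another on its outgoing edges. We write $n=|V|$, $m=|E|$ and $U=\sum_e c(e)$.

A \emph{flow} is a function $f$ on $E$ with $0\le f\le c$. The total inflow and outflow at $v$ are $f_{in}(v)$ and $f_{out}(v)$. An edge is \emph{unsaturated} if $f(e)<c(e)$. In Fleiner's model $f_{in}(v)=f_{out}(v)$, and a walk $(v_1,\dots,v_k)$ with $k\ge2$ \emph{blocks} $f$ if:
\begin{enumerate}
\item[(B1)] all its edges are unsaturated;
\item[(B2)] $v_1=s$, or $v_1$ prefers $v_1v_2$ to an outgoing edge with positive flow;
\item[(B3)] $v_k=t$, or $v_k$ prefers $v_{k-1}v_k$ to an incoming edge with positive flow.
\end{enumerate}

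\subsection{Generalized Stable Flow}

We describe the mapping of a vertex by its graph, the set of allowed pairs of inflow and outflow.

\begin{definition}
A \textbf{monotone curve} is a set $\{(p(\theta),q(\theta)):\theta\ge0\}$, where $p$ and $q$ are continuous and nondecreasing, $p(0)=q(0)=0$, and $p+q$ is unbounded. In a \textbf{monotone network}, each $v\in V$ has a monotone curve $\Gamma_v$.
\end{definition}

\begin{definition}
A \textbf{polynomial segment} is a curve $(p(\theta),q(\theta))$, $0\le\theta\le1$, where $p$ and $q$ are polynomials with rational coefficients that are nondecreasing on $[0,1]$. A monotone network is a \textbf{piecewise polynomial network} (PP-network) if each $\Gamma_v$, from the origin to some point $(x,y)$ with $x+y\ge U+2$, is given as a concatenation of $k_v$ polynomial segments.
\end{definition}

The piecewise linear networks of \cite{LN} with rational data are the case of degree one. Monotone splines and rational powers are also covered. We let $K=\sum_v k_v\ge n$, let $D\ge1$ bound the degrees, and let $b$ bound the bit length of each coefficient and capacity. For a target accuracy $\eps\in(0,1]$ we put
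\[
L=b+\log_2\frac{m+K}{\eps}.
\]
Time is counted in bit operations on a random access machine. Distances in the plane are in the maximum norm.

A vertex on a vertical segment can sell more without buying more, so it may start a blocking walk. Likewise, a vertex on a horizontal segment may end one.

\begin{definition}\label{def:stable}
Let $\eps\ge0$ and let $f$ be a flow in a monotone network. A vertex $v$ has \textbf{spare output} if some $(x,y)\in\Gamma_v$ has $x\le f_{in}(v)$ and $y>f_{out}(v)+\eps$. It has \textbf{spare input} if some $(x,y)\in\Gamma_v$ has $y\le f_{out}(v)$ and $x>f_{in}(v)+\eps$. The flow is \textbf{$\eps$-stable} if:
\begin{enumerate}
\item for each $v\in V$, the point $(f_{in}(v),f_{out}(v))$ is within $\eps$ of $\Gamma_v$;
\item no walk blocks $f$, where (B2) is also met if $v_1$ has spare output, and (B3) is also met if $v_k$ has spare input.
\end{enumerate}
A $0$-stable flow is called \textbf{stable}.
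\end{definition}

A stable flow is also stable in the sense of \cite{LN}. There a blocking walk satisfies the original (B2) and (B3) and carries increments $r_i\ge0$, not all zero, that fit in the residual capacities and keep each inner vertex on its curve. Take a maximal subwalk with positive increments. Its edges are unsaturated. If it starts after $v_1$, its first vertex has spare output, and if it ends before $v_k$, its last vertex has spare input. So it blocks in the sense of Definition~\ref{def:stable}.

An $\eps$-stable flow is $\eps'$-stable for all $\eps'\ge\eps$, so our algorithm may assume that $\eps$ is a power of two.

\begin{example}\label{ex:path}
Let $G$ be a path from $s$ to $t$, with capacity $2/3$ on the first edge and $1$ on the others. If each vertex maps $x$ to $2x/3$, the only stable flow has value $(2/3)^i$ on the $i$th edge. Written as fractions, these values take $\Theta(n^2)$ bits. If each vertex maps $x$ to $x^2$, the last edge carries $(2/3)^{2^n}$.
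\end{example}

\section{Flow Stability of Monotone Networks}\label{sec:exist}

Tarski's theorem \cite{Tar} states that an order-preserving map of a complete lattice to itself has a fixed point. It takes the place of Scarf's Lemma in \cite{LN}, which needs linear constraints.

\begin{theorem}\label{thm:exist}
Every monotone network has a stable flow.
\end{theorem}

Each edge carries an offer from its seller and a demand from its buyer. A vertex computes how much it could produce from all the offers it receives, and offers this amount to its buyers in order of preference. It forms its demands in the symmetric way. At a fixed point, the minimum of offer and demand is a stable flow. The proof is in Appendix~\ref{app:exist}.

\section{Reductions of Stable Flow Problems}\label{sec:reduce}

We first move the curves from the vertices to the edges. We then cut them into pieces that are close to linear in a complex neighborhood, and show that this property survives when pieces are put in series.

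\subsection{From PP-networks to Arc Networks}\label{sec:arc}

An \emph{arc network} is a digraph with terminals $s,t$ and preferences as before. We call its vertices \emph{nodes} and its edges \emph{arcs}. Nodes other than $s$ and $t$ are \emph{inner}. An arc $a$ has an integer length $\ell_a\ge1$ and two continuous, strictly increasing functions $p_a,q_a$ on $[0,\ell_a]$ that vanish at $0$.

A \emph{state} gives each arc a \emph{position} $\theta_a\in[0,\ell_a]$. The arc then takes $p_a(\theta_a)$ from its tail and delivers $q_a(\theta_a)$ to its head. It is \emph{empty} if $\theta_a=0$ and \emph{saturated} if $\theta_a=\ell_a$. The \emph{excess} of a node is the amount delivered to it minus the amount taken from it. Blocking walks are defined by (B1)--(B3) of Section~\ref{sec:classic}, with nonempty arcs in place of edges with positive flow.

For later use we allow an error in the input. A \emph{description} of $\Gamma_v$ is a concatenation of $k_v$ polynomial segments that starts at the origin, ends at a point with $x+y\ge U+2$, and has each of its points within $\eps/8$ of $\Gamma_v$. A PP-network comes with exact descriptions. From the descriptions we build an arc network as follows.
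\begin{enumerate}
\item Replace each $v\in V$ by nodes $v_{in}$ and $v_{out}$. Put $s_{out}=s$ and $t_{in}=t$.
\item For $e=uv\in E$, create an arc $u_{out}v_{in}$ of length $1$ with $p(\theta)=q(\theta)=c(e)\theta$. These arcs inherit the preferences.
\item Create a \emph{curve arc} $v_{in}v_{out}$ of length $k_v$. Its functions trace the description of $\Gamma_v$, one segment per unit interval, with $\nu\theta$ added to both coordinates, where $\nu=\eps/(8K)$.
\item Create a \emph{supply arc} $sv_{in}$ and a \emph{drain arc} $v_{out}t$, each of length $1$ with $p(\theta)=q(\theta)=\eps\theta/2$. They are ranked first at $v_{in}$ and $v_{out}$.
\end{enumerate}

\begin{lemma}\label{lem:reduce}
Suppose that a state has no blocking walk and that every inner node has excess in $[-\eps/8,\eps/8]$. Then $f(e)=c(e)\theta_e$ is an $\eps$-stable flow.
\end{lemma}

\begin{proof}
Fix $v$, and let $\lambda,\lambda'\in[0,\eps/2]$ be the amounts on its supply and drain arcs. The point $(p(\theta),q(\theta))$ of its curve arc is within $\eps/8$ of $(f_{in}(v)+\lambda,f_{out}(v)+\lambda')$. Its coordinates therefore sum to less than $U+2$, so the curve arc is unsaturated. This point is also within $\eps/4$ of some $(x_v,y_v)\in\Gamma_v$. Thus
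\[
|x_v-f_{in}(v)-\lambda|\le 3\eps/8,\qquad |y_v-f_{out}(v)-\lambda'|\le 3\eps/8,
\]
which gives condition 1 of Definition~\ref{def:stable}.

If the supply arc is saturated, then $x_v>f_{in}(v)$. Every $(x,y)\in\Gamma_v$ with $x\le f_{in}(v)$ then has $y\le y_v\le f_{out}(v)+\eps$. So a vertex with spare output has an unsaturated supply arc. Symmetrically, a vertex with spare input has an unsaturated drain arc.

Given a walk that blocks $f$, insert the curve arcs between its edges. If its first vertex has spare output, prepend the supply and curve arcs of that vertex. If its last vertex has spare input, append the curve and drain arcs of that vertex. The resulting walk blocks the state, a contradiction.
\end{proof}

\subsection{From Polynomial Arcs to Tame Arcs}

Fix an integer $H\ge3$ with $H=O(\log(n+2))$. It will bound the heights of the binary trees in Section~\ref{sec:alg}.

\begin{definition}
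A function $P$ on $[0,r]$ with $P(0)=0$ is \textbf{$\rho$-tame} if it is holomorphic on the set of complex numbers at distance less than $\rho$ from $[0,r]$, its derivative is real and positive on $[0,r]$, and
\[
|P''|\le\frac{|P'|}{H\rho}
\]
throughout that set. An arc is \textbf{tame} if $p_a(i+\tau)-p_a(i)$ and $q_a(i+\tau)-q_a(i)$, for $\tau\in[0,1]$, extend to $8$-tame functions for every integer $0\le i<\ell_a$.
\end{definition}

We allow $r=0$. A $\rho$-tame function is $\rho'$-tame for $\rho'\le\rho$. Its derivative has no zero, since $P''/P'$ would have a pole there. Integrating $P''/P'$ gives
\begin{equation}\label{eq:log}
\Bigl|\log\frac{P'(z)}{P'(x)}\Bigr|<\frac1H\qquad\text{for }x\in[0,r],\ |z-x|<\rho .
\end{equation}
In particular $|\arg P'(z)|<1/H$.

\begin{lemma}\label{lem:subdivide}
In time $(m+K)(DL)^{O(1)}$, the arcs of Section~\ref{sec:arc} can be reparametrized so that they are tame and their total length is
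\[
M=O\bigl(m+KD^2H(D+L)\bigr).
\]
On each unit interval the new functions are polynomials of degree at most $D$ with coefficients of $(DL)^{O(1)}$ bits, and their derivatives lie between $2^{-O(D+L)}$ and $2^{O(D+L)}$.
\end{lemma}

The proof, in Appendix~\ref{app:subdivide}, halves each segment until the parts are short compared with their distance from the complex zeros of $p'$ and $q'$.

\subsection{From Two Arcs to One}

Consider two pieces $A$ and $B$ in series. If $A$ moves by $\alpha$, then $B$ must move by the amount $\beta$ that takes away what $A$ delivers. We use $\tau=\alpha+\beta$ as the parameter of the pair.

Formally, let $P_A,Q_A$ be $\rho$-tame on $[0,\sigma_A]$ and let $P_B,Q_B$ be $\rho$-tame on $[0,\sigma_B]$. The equations
\begin{equation}\label{eq:split}
Q_A(\alpha)=P_B(\beta),\qquad \alpha+\beta=\tau
\end{equation}
define increasing, $1$-Lipschitz functions $\alpha(\tau)$ and $\beta(\tau)$ on an interval $[0,r^*]$. At its right end, $\alpha=\sigma_A$ or $\beta=\sigma_B$. For $\mu>0$, the \emph{series composition} is the pair
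\begin{equation}\label{eq:series}
P(\tau)=P_A(\alpha(\tau))+\mu\tau,\qquad Q(\tau)=Q_B(\beta(\tau))+\mu\tau .
\end{equation}
The term $\mu\tau$ is a small deliberate error. It keeps the derivatives from becoming exponentially small on long paths.

\begin{lemma}\label{lem:series}
The functions $P$ and $Q$ are $\rho(1-H^{-2})$-tame on $[0,r^*]$.
\end{lemma}

\begin{proof}
Put $u=Q_A'(\alpha)$ and $w=P_B'(\beta)$. Differentiating \eqref{eq:split} gives
\begin{equation}\label{eq:ode}
\alpha'=\frac{w}{u+w},\qquad \beta'=\frac{u}{u+w}.
\end{equation}
Fix $\tau_0\in[0,r^*]$ and consider the polydisc $|\alpha-\alpha(\tau_0)|<\rho$, $|\beta-\beta(\tau_0)|<\rho$. By \eqref{eq:log}, $\operatorname{Re}(u+w)\ge(|u|+|w|)\cos(1/H)$ there. So the right sides of \eqref{eq:ode} are holomorphic on the polydisc and satisfy
\[
|\alpha'|+|\beta'|\le\gamma:=1/\cos(1/H).
\]
By the existence theorem for holomorphic differential equations \cite[Chapter 2]{Hil}, a vector field bounded by $\gamma$ on a polydisc of radius $\rho$ has a unique solution through the center, which is holomorphic and stays in the polydisc for $|\tau-\tau_0|<\rho/\gamma$. Solutions on overlapping discs agree on a real interval, and hence on the whole overlap. Thus $\alpha$ and $\beta$ extend to all points at distance less than $\rho/\gamma$ from $[0,r^*]$.

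Let $P_0=P_A\circ\alpha$. Taking the logarithmic derivative of $P_0'=P_A'(\alpha)\,w/(u+w)$, we get
\[
\frac{P_0''}{P_0'}=\frac{P_A''}{P_A'}\,\alpha'+\beta'\Bigl(\frac{P_B''}{P_B'}\,\beta'-\frac{Q_A''}{Q_A'}\,\alpha'\Bigr).
\]
Its modulus is at most $(|\alpha'|+\gamma|\beta'|)/(H\rho)\le\gamma^2/(H\rho)$. Since $\gamma^{-2}\ge1-H^{-2}$, the function $P_0$ is $\rho(1-H^{-2})$-tame. By \eqref{eq:log}, $\operatorname{Re}P_0'>0$. Hence $|P'|=|P_0'+\mu|\ge|P_0'|$, while $P''=P_0''$. So $P$ is tame with the same parameter. The argument for $Q$ is symmetric.
\end{proof}

The loss in this lemma does not depend on the sizes of the derivatives. This is why we need no assumption on the gain of a path or a cycle.

\section{Finding a Stable Flow}\label{sec:alg}

We work in the tame arc network of Lemma~\ref{lem:subdivide}. It has at most $M$ arcs and at most $M$ inner nodes. Choose powers of two $W\ge1$ and $\mu\le1/H$ such that all derivatives of arc functions lie in $[\mu,W-1]$. One more upper bound on $\mu$ will be imposed in Section~\ref{sec:analysis}. Put
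\[
\delta=\frac{\mu}{4HW}.
\]

\subsection{Proposals and Rejections}\label{sec:pointers}

Each inner node lists its outgoing arcs from best to worst, followed by its incoming arcs from worst to best. A \emph{pointer} starts at the first entry, which is an outgoing arc, and moves only forward. It may run off the end. An arc is \emph{closed} once the pointer of its head has reached it.

Initially the arcs leaving $s$ are saturated and all others are empty. A node disposes of excess through the arc at its pointer, by raising the position of an outgoing arc or lowering that of an incoming arc. We obey three rules. A closed arc is never raised. A pointer passes an outgoing arc only when that arc is saturated or closed. It passes an incoming arc only when that arc is empty.

\begin{lemma}\label{lem:noblock}
Under these rules each position first rises and then falls, and the state never has a blocking walk.
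\end{lemma}

\begin{proof}
A position can rise only before the arc is closed, and fall only afterwards. It follows that an arc that leaves $s$, or that its tail has passed, is saturated or closed. An arc that its head has passed is empty. So is an arc with an inner tail that has not yet reached it.

Suppose that a walk blocks. By (B2), its first arc leaves $s$ or has been passed by its tail. Being unsaturated, it is closed. The head of a closed arc has passed all its outgoing arcs, so the next arc of the walk is closed too, and by induction so is the last. The head of the last arc is therefore an inner node that has passed all worse incoming arcs. These are empty, which contradicts (B3).
\end{proof}

Rounding errors thus cannot create a blocking walk. It remains to make all excesses small.

\subsection{Clusters}

A \emph{cluster} $C$ represents a path along which excess can be sent. It has a start node, an end node, a \emph{range} $r_C\in[0,1]$, a \emph{progress} $\pi_C\in[0,r_C]$, and functions $P_C,Q_C$ on $[0,r_C]$. Progress is movement that has not yet been entered in the positions $\theta_a$. It takes $P_C(\pi_C)$ from the start and delivers $Q_C(\pi_C)$ to the end. A new cluster has progress $0$.

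The \emph{slack} of $C$ is $\sigma_C=r_C-\pi_C$. For $\tau\in[0,\sigma_C]$ we put $\bar P_C(\tau)=P_C(\pi_C+\tau)-P_C(\pi_C)$, and define $\bar Q_C$ likewise. Clusters form binary trees. A cluster with no parent is \emph{free}, and only a free cluster may change its progress.

\paragraph{Leaves.}
An inner node whose pointer is at an arc $a$ \emph{owns} a leaf cluster, which starts at that node and ends at the other end of $a$. Let $\theta=\theta_a$. If $a$ is outgoing, the range is the distance from $\theta$ to the next larger integer, and
\[
P(\tau)=p_a(\theta+\tau)-p_a(\theta),\qquad Q(\tau)=q_a(\theta+\tau)-q_a(\theta).
\]
If $a$ is incoming, the range is the distance to the next smaller integer, and
\[
P(\tau)=q_a(\theta)-q_a(\theta-\tau),\qquad Q(\tau)=p_a(\theta)-p_a(\theta-\tau).
\]

\paragraph{Join.}
Let $A$ and $B$ be free, with $A$ ending where $B$ starts. Their join is a new parent $C$ from the start of $A$ to the end of $B$. Its functions are the series composition \eqref{eq:series} of $(\bar P_A,\bar Q_A)$ and $(\bar P_B,\bar Q_B)$. Its range satisfies
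\begin{equation}\label{eq:range}
r_C\le\min\{1,r^*\},\qquad\text{and either } r_C=1 \text{ or } r_C\ge r^*-\delta .
\end{equation}

\paragraph{Split.}
Let $C$ be free, with children $A$ and $B$. We choose $\tilde\alpha\in[0,\sigma_A]$ and $\tilde\beta\in[0,\sigma_B]$ with
\begin{equation}\label{eq:approxsplit}
\tilde\alpha+\tilde\beta=\pi_C,\qquad |\tilde\alpha-\alpha(\pi_C)|\le\delta .
\end{equation}
We delete $C$, add $\tilde\alpha$ to $\pi_A$, and add $\tilde\beta$ to $\pi_B$. A split preserves the total progress exactly.

\medskip
All clusters will have height at most $H$, where leaves have height $0$. Leaf functions are $8$-tame and $8(1-H^{-2})^H\ge4$, so all cluster functions are $4$-tame by Lemma~\ref{lem:series}. By \eqref{eq:series} and $H\mu\le1$, their derivatives on $[0,r_C]$ lie in $[\mu,W]$.

The functions $P_C$ and $Q_C$ are defined exactly, and the algorithm stores polynomial approximations of them. The next lemma is proved in Appendix~\ref{app:arith}.

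\begin{lemma}\label{lem:arith}
There is $\omega=4^{-d}\le\delta$, with $d=O(H\log(HW/\mu))$, such that all positions, ranges and progresses can be kept on the grid $\omega\mathbb Z$, and each of the following takes time polynomial in $d$, $D$ and $L$: a join, a split, and the computation of a grid value within $\delta$ of $P_C(\tau)$ or $Q_C(\tau)$ at a grid point $\tau\in[0,r_C]$.
\end{lemma}

\subsection{The Algorithm}

We keep a rooted forest on the $N=2n+2$ nodes. Its edges are some of the leaves, each directed from its owner to its end node. We call these leaves \emph{linked}.

We use the following result of Sleator and Tarjan \cite{ST}. A rooted forest can be maintained under linking a root to a node of another tree, cutting an edge, finding the root of a node, and \emph{exposing} a node. The forest is kept partitioned into paths, and exposing $w$ makes the path from $w$ to its root one of them. Starting with no edges, $T$ operations require $O((T+N)\log N)$ path operations, each of which divides a path, concatenates two paths, or locates a path and its ends.

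We store the edges of each path as the leaves of an AVL tree of clusters. Dividing or concatenating such trees takes $O(\log N)$ steps, each of which removes a root or puts a new root over two trees. These steps are our splits and joins. We fix $H$ so that it exceeds the heights of all these trees. Then $T$ forest operations cost $O((T+N)H^2)$ splits, joins and elementary steps.

The algorithm uses four subroutines. For each inner node $w$ it keeps an estimate $z(w)\ge0$ of the excess.

\paragraph{Retiring a leaf.}
If the leaf is linked, cut it from the forest, which makes it free. Move the position of its arc by its progress, upward if the arc leaves the owner and downward otherwise. Delete the leaf.

\paragraph{Renewing a node $w$.}
Retire its leaf, if it has one. Advance its pointer as long as it is at an outgoing arc that is saturated or closed, or at an incoming arc that is empty. Whenever the pointer arrives at an incoming arc on which the tail has a leaf, retire that leaf before testing the arc, and queue the tail for renewal. If the pointer stops at an arc, give $w$ a new, unlinked leaf. Then renew the queued nodes.

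Positions and pointers change only in these two subroutines, and they obey the rules of Section~\ref{sec:pointers}.

\paragraph{Pushing along a free cluster $C$ from $w$ to $u$.}
For $\tau\in[0,\sigma_C]$, the amount that would remain at $w$ is
\[
Z(\tau)=\begin{cases} z(w)-\bar P_C(\tau)&\text{if }u\ne w,\\ z(w)-\bar P_C(\tau)+\bar Q_C(\tau)&\text{if }u=w.\end{cases}
\]
Let $\tilde Z$ be its computed value, so that $|\tilde Z-Z|\le4\delta$ and $\tilde Z(0)=z(w)$.
\begin{itemize}
\item If $\tilde Z(\sigma_C)\ge0$, the push is \emph{full}. Take $\tau=\sigma_C$ and set $z(w)=\tilde Z(\tau)$.
\item Otherwise the push is \emph{partial}. Find by bisection a grid point $\tau$ with $\tilde Z(\tau)\ge0>\tilde Z(\tau+\omega)$, and set $z(w)=0$. The bisection does not need $\tilde Z$ to be monotone.
\end{itemize}
If $u$ is an inner node other than $w$, add the positive part of the computed value of $\bar Q_C(\tau)$ to $z(u)$. Finally add $\tau$ to $\pi_C$.

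\paragraph{Repairing $C$ after a full push.}
Start with $X=C$. While $X$ is not a leaf and $r_X<1$, split $X$ and replace it by the child that now has the smaller slack. If this ends at a leaf $X$, \emph{complete} it by setting $\pi_X=r_X$. Otherwise $r_X=1$; we split $X$ and say that it \emph{expires}. In both cases, rebuild the tree in its former shape by joins.

\medskip
Call a node $w$ \emph{active} if it owns a leaf and $z(w)>0$. The algorithm is as follows.
\begin{enumerate}
\item Start from the initial state and give every inner node an unlinked leaf. Let $z(w)$ be the sum of the amounts delivered to $w$, each rounded down to the grid.
\item While there is an active node $w$, do the one of the following that applies.
\begin{enumerate}
\item If $w$ is a root and its leaf ends in another tree of the forest, link the leaf.
\item If $w$ is not a root, expose $w$ and push along the cluster of the path to its root. Repair the cluster if the push is full.
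\item If $w$ is a root and its leaf ends at a node $w'$ of its own tree, expose $w'$. Join the leaf of $w$ with the cluster of the path from $w'$ to $w$. Push along the result, repair it if the push is full, and split the top cluster again.
\end{enumerate}
If a leaf was completed, renew its owner.
\item Retire all leaves and return the state.
\end{enumerate}

\subsection{Analysis}\label{sec:analysis}

\begin{lemma}\label{lem:count}
The algorithm stops after $O(MH)$ iterations, and performs $O(MH^3)$ splits and joins. The constants are absolute; in particular they do not depend on $\mu$.
\end{lemma}

\begin{proof}
\emph{Completions and links.} Each completion takes a position to the next integer in its direction of travel. A position rises and then falls, so there are at most $2M$ completions. In step 2 a leaf is retired only after a completion or when its arc becomes closed. Hence there are $O(M)$ leaves, links, cuts and pointer moves in total.

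\emph{An expiring cluster has progress at least $1/2$.} After a full push, $C$ has slack $0$. Suppose that the repair splits a cluster $X$ with $r_X<1$ and slack $\sigma$. At $r^*$ one child has used all its slack; say $\alpha(r^*)=\sigma_A$. By \eqref{eq:range}, $r^*-\pi_X\le\sigma+\delta$. Since $\alpha$ is $1$-Lipschitz, \eqref{eq:approxsplit} gives $\tilde\alpha\ge\sigma_A-\sigma-2\delta$. The case of $B$ is the same. So the slack grows by at most $2\delta$ per level, and the repair ends at a cluster with
\begin{equation}\label{eq:slack}
\sigma_X\le2H\delta\le1/2 .
\end{equation}
If this cluster expires, then $r_X=1$, and so $\pi_X\ge1/2$.

\emph{Expirations.} If at any moment we split all clusters and retired all leaves, all the progress pushed so far would become movement of positions. So the amounts $\tau$ of all pushes sum to at most $2M$. Consider the nonnegative quantity $\sum_C\pi_C\cdot\operatorname{height}(C)$, which is initially zero. It increases only in a push, by at most $H\tau$. Splitting $C$ decreases it by at least $\pi_C$. There are therefore at most $4MH$ expirations. Every full push leads to a completion or an expiration, so there are $O(MH)$ full pushes.

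\emph{Partial pushes.} Give weight $1$ to each active root and weight $2$ to every other active node. The total weight is initially at most $M$. A link or a full push raises it by at most $1$, and renewals do not raise it. A partial push lowers it by at least $1$, because $w$ becomes inactive and only in case (b) can another node, a root, become active. So there are $O(MH)$ partial pushes.

Apart from renewals, an iteration uses $O(1)$ forest operations and $O(H)$ further splits and joins. The bound follows.
\end{proof}

\begin{lemma}\label{lem:error}
In the returned state, the excess of every inner node has absolute value $O(MH^3\mu)$, with an absolute constant.
\end{lemma}

\begin{proof}
At any moment let $\bal(w)$ be the excess of $w$ under the stored positions, plus
\[
\sum_{C\text{ ends at }w}Q_C(\pi_C)\;-\sum_{C\text{ starts at }w}P_C(\pi_C).
\]
The sums are over all existing clusters, free or not. We follow the error $\sum_w|z(w)-\bal(w)|$, taken over the inner nodes. Initially it is at most $M\omega\le M\mu$. Creating a leaf, retiring a free leaf, and joining do not change $\bal$.

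A split of $C$ changes $\bal$ by $P_C(\pi_C)-\bar P_A(\tilde\alpha)$ at the start, by $\bar Q_A(\tilde\alpha)-\bar P_B(\tilde\beta)$ at the middle node, and by $\bar Q_B(\tilde\beta)-Q_C(\pi_C)$ at the end. By \eqref{eq:split}, \eqref{eq:series} and \eqref{eq:approxsplit}, the absolute values of these changes sum to at most $2\mu+4W\delta\le3\mu$.

By \eqref{eq:slack}, a completion adds at most $2W\cdot2H\delta=\mu$ to the error.

In a full push, the new $z(w)$ is within $4\delta$ of $Z(\tau)$. In a partial push it is within $4\delta+W\omega$, because $Z$ is $W$-Lipschitz. The amount added to $z(u)$ is within $2\delta$ of $\bar Q_C(\tau)$. So a push adds at most $7W\delta\le\mu$ to the error.

By Lemma~\ref{lem:count}, the final error is some $\xi=O(MH^3\mu)$. At the end there are no clusters, so $\bal(w)$ is the excess. It is at least $-\xi$, since $z(w)\ge0$. If the pointer of $w$ is still at an arc, then $z(w)=0$ and the excess is at most $\xi$. If the pointer has run off the end, all incoming arcs of $w$ are empty and the excess is at most $0$.
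\end{proof}

\begin{theorem}\label{thm:main}
Given a PP-network and $\eps\in(0,1]$, an $\eps$-stable flow can be found deterministically in $(m+K)(DL)^{O(1)}$ bit operations. The same holds for any monotone network whose curves are given by descriptions as in Section~\ref{sec:arc}.
\end{theorem}

\begin{proof}
Build the arc network and apply Lemma~\ref{lem:subdivide}. In addition to the earlier requirements, take $\mu$ below $\eps/(MH^3)$ times a small absolute constant, so that Lemma~\ref{lem:error} bounds all excesses by $\eps/8$ in absolute value. This is possible with $\log(W/\mu)=O(D+L)$. By Lemmas~\ref{lem:noblock} and~\ref{lem:reduce}, the algorithm yields an $\eps$-stable flow.

By Lemma~\ref{lem:arith}, each split, join and evaluation takes $(DL)^{O(1)}$ bit operations, and a push uses $O(d)$ evaluations. The estimates $z(w)$ are grid values of size $O(MHW)$, so they have $(DL)^{O(1)}$ bits. By Lemma~\ref{lem:count}, the total is $MH^3(DL)^{O(1)}=(m+K)(DL)^{O(1)}$.
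\end{proof}

The bound is polynomial in the degree, so we may let the degree grow with the accuracy.

\begin{corollary}\label{cor:analytic}
Let each $\Gamma_v$ be the graph of a continuous nondecreasing function $g_v$ with $g_v(0)=0$, given with rational breakpoints $0=x_0<\dots<x_{k_v}$, where $x_{k_v}\ge U+2$. Suppose that the capacities and breakpoints have at most $b$ bits, and that:
\begin{enumerate}
\item for each $x\in(x_{i-1},x_i)$, the function $g_v$ extends holomorphically, with modulus at most $2^b$, to the disc around $x$ of radius $\frac12\min\{x-x_{i-1},x_i-x\}$;
\item at a rational $x\in[0,x_{k_v}]$, the value of $g_v$, and its first $j$ Taylor coefficients if $x$ is not a breakpoint, can be computed within $2^{-j}$ in time polynomial in $j$, $b$ and the length of $x$.
\end{enumerate}
Then an $\eps$-stable flow can be found in $(m+K)L^{O(1)}$ bit operations, where $K=\sum_vk_v$.
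\end{corollary}

The proof is in Appendix~\ref{app:analytic}. The first condition allows singularities at the breakpoints. For example, both conditions hold with $k_v=1$ for $\log(1+x)$, for $1-e^{-x}$, for $x/(1+x)$, and for $x^\kappa$ with a fixed rational $\kappa>0$, once $b$ is at least a suitable multiple of $\log(U+2)$.

\section{The Stable Flow Problem with Oracle Mappings}\label{sec:lower}

We now suppose that $\Gamma_v$ is the graph of an unknown continuous nondecreasing function $g_v$. The algorithm knows the rest of the network, and one \emph{evaluation} returns $g_v(x)$ for a vertex $v$ and a real $x$ of its choice.

\begin{theorem}\label{thm:lower}
For infinitely many $n$ there is a network with $n$ nonterminal vertices, $O(n)$ edges and integer capacities of size $O(n)$ with the following property. Every randomized algorithm that, for each choice of the functions $g_v$, finds a $1/(12n)$-stable flow with probability at least $2/3$ makes $\Omega(n^{1.1})$ evaluations in the worst case.
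\end{theorem}

\subsection{From Circuits to Stable Flows}

A \emph{circuit} is a simple digraph on a set $V$, possibly with cycles. It has positive integer capacities, an order on the outgoing edges of each vertex, and bounded nondecreasing functions $h_v:\mathbb Z_{\ge0}\to\mathbb Z_{\ge0}$. A vertex holding $x_v$ emits $h_v(x_v)$, fills its outgoing edges in order, and discards any remainder. Let $\Phi(x)_v$ be the amount that arrives at $v$. The map $\Phi$ is order-preserving and bounded. Its fixed points are the \emph{solutions} of the circuit.

To turn a circuit into a network, add for each $v$ an edge $sv$ of capacity $1$, and an edge $vt$ of capacity $\max h_v+1$ that $v$ ranks last. Rank incoming edges arbitrarily. Let $g_v(0)=0$, let $g_v(1+x)=h_v(i)$ whenever $|x-i|\le1/3$ for an integer $i\ge0$, and interpolate linearly elsewhere.

\begin{lemma}\label{lem:circuit}
If the circuit has a unique solution $x^*$, then every $1/(12n)$-stable flow satisfies $|f_{in}(v)-1-x_v^*|\le1/4$ for all $v$.
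\end{lemma}

\begin{proof}
Let $\eps=1/(12n)$. Every edge $vt$ is unsaturated, since $f_{out}(v)\le\max h_v+\eps$. The walks $(s,v,t)$ and $(u,v,t)$ do not block. So all edges $sv$ are saturated, and each vertex fills its outgoing edges in order.

Put $X_v=f_{in}(v)-1$, $x_v^-=\lfloor X_v+1/4\rfloor$ and $x_v^+=\lceil X_v-1/4\rceil$. Then $0\le x^-\le x^+$, and $[X_v-\eps,X_v+\eps]$ lies in $[x_v^--1/3,x_v^++1/3]$. Hence
\[
h_v(x_v^-)-\eps\le f_{out}(v)\le h_v(x_v^+)+\eps .
\]
The flow on an edge is a nondecreasing $1$-Lipschitz function of the outflow of its tail, so
\[
\Phi(x^-)_v-n\eps\le X_v\le\Phi(x^+)_v+n\eps .
\]
As $n\eps<1/4$, this gives $\Phi(x^-)\le x^-$ and $x^+\le\Phi(x^+)$. Iterating $\Phi$ from $x^-$ and from $x^+$ yields a solution below $x^-$ and a solution above $x^+$. By uniqueness, $x^*\le x^-\le x^+\le x^*$, which proves the claim.
\end{proof}

We build circuits from three kinds of gates on values in $\{0,\dots,R\}$. Larger values are truncated to $R$, and gates are connected by edges of capacity $R$.
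\begin{enumerate}
\item A single vertex computes any nondecreasing function of the sum of its inputs.
\item To copy $x$, a vertex emits $2x$ into $2R$ unit edges. These lead to $2R$ relay vertices, which pass their flow alternately to two collecting vertices.
\item To compute $\min\{x,y\}$, two vertices emit $x$ and $y$ into $R$ unit edges each. The two $i$th edges meet at a vertex that emits $1$ if it receives at least $2$, and $0$ otherwise. A collecting vertex adds the results. Threshold $1$ in place of $2$ gives $\max\{x,y\}$.
\end{enumerate}
Each gate is acyclic and has $O(R)$ vertices and edges.

\subsection{Nested Search}

Let $F$ be the partial Boolean function on $2046$ bits given by
\[
F(1^j0^{1023-j},\,1^{1023-j}0^j)=j\bmod2\qquad(0\le j\le1023).
\]
Fix $S\ge1$. Let $T_0$ be the OR of $S$ bits, and let $T_{k+1}=F\circ T_k$ apply $F$ to the values of $T_k$ on $2046$ disjoint blocks.

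A \emph{$(k,A)$-module} is a circuit with an input and an output that stores words $w_0,\dots,w_{A-1}$ from the domain of $T_k$. For each input $a\in\{0,\dots,A-1\}$ it must have a unique solution, with output $a+T_k(w_a)$.

\begin{lemma}\label{lem:module}
There is a $(0,A)$-module with $\Theta(S)$ vertices and edges. A $(k+1,A)$-module can be built from four $(k,513A)$-modules and $O(A)$ further vertices and edges. In each case the new capacities and function values are $O(A)$. The stored words affect only values $h_v(x)$ at odd $x$, and each such value depends on at most one stored bit. They do not affect $\max h_v$.
\end{lemma}

\begin{proof}
For $k=0$ take a path, with all values truncated to $2A$. The first vertex maps $a$ to $2a+1$. The $i$th of the next $S$ vertices fixes even numbers and maps $2a+1$ to $2a+1+(w_a)_i$. The last vertex maps $x$ to $\lfloor x/2\rfloor$. These functions are nondecreasing, and the output is $a+T_0(w_a)$.

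For the inductive step, let $j_a$ be the number $j$ encoded by $w_a$. We place words from the domain of $T_k$ at the places $1026a+r$, for $0\le a<A$ and $0\le r\le1025$. For $1\le r\le1023$ we use the $r$th block of $w_a$. For $r=0$ we use a fixed word of value $1$, and for $r=1024,1025$ a fixed word of value $0$. The value $y_i$ at place $i=1026a+r$ is then $1$ exactly when $r\le j_a$.

Store the words at even places in one $(k,513A)$-module and those at odd places in another. For an integer $u$, give them the inputs $\lceil u/2\rceil$ and $\lfloor u/2\rfloor$, respectively. Their outputs sum to $u+y_u+y_{u+1}$. With $O(1)$ gates of range $R=1026A$, feed the sum back so as to impose
\[
u=\max\bigl\{1026a,\ \min\{1026a+1023,\ u+y_u+y_{u+1}-1\}\bigr\}.
\]
The subtraction may be truncated at zero without changing this equation. In any solution, the last two gates force $u=1026a+r$ with $0\le r\le1023$. Both modules therefore receive valid inputs, and their values are determined by $u$. The right side equals $u+1$ if $r<j_a$, equals $u$ if $r=j_a$, and equals $u-1$ if $r>j_a$. So the unique solution has $u=1026a+j_a$.

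Two more modules, storing the second halves of the words $w_a$, give $u'=1026a+1023-j_a$ in the same way. Now
\[
\lceil u/2\rceil+\lfloor u'/2\rfloor=1026a+511+(j_a\bmod2).
\]
Applying $x\mapsto\lfloor(x+514)/1026\rfloor$ gives $a+(j_a\bmod2)=a+T_{k+1}(w_a)$.
\end{proof}

We need the following facts from \cite{BK}. A \emph{sabotaged input} of a partial Boolean function $T$ is a string over $\{0,1,*\}$ that can be completed both to a $0$-input and to a $1$-input. Let $\RS(T)$ be the least worst-case expected number of queries with which a zero-error algorithm finds a $*$ in a sabotaged input. Computing $T$ with error at most $1/3$ takes at least $\RS(T)/3$ queries, and $\RS(T\circ T')\ge\RS(T)\RS(T')$. These are Theorems 12 and 19 of the arXiv version.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A single $*$ at a uniformly random place among zeros shows that $\RS(T_0)\ge S/2$. For $F$, choose $j$ uniformly from $\{1,\dots,1023\}$, and put a $*$ at the two places where the inputs for $j-1$ and $j$ differ. Each query is then a three-way comparison of $j$ with a number. A deterministic algorithm first finds a $*$ at its $i$th query for at most $2^{i-1}$ values of $j$. Hence
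\[
\RS(F)\ge\frac1{1023}\sum_{i=1}^{10}i\,2^{i-1}=\frac{9217}{1023}>9 .
\]
Computing $T_k$ therefore takes at least $9^kS/6$ queries.

Take $S=513^k$ and a $(k,1)$-module with input $0$, whose output goes to one more vertex. At depth $i$ of the recursion there are $4^i$ modules with $513^i$ words each. So the network has $n=\Theta(2052^k)$ vertices, $O(n)$ edges and capacities $O(513^k)$. By Lemma~\ref{lem:circuit}, any $1/(12n)$-stable flow reveals $T_k(w_0)$.

An evaluation of $g_v$ depends on $h_v$ at no more than two consecutive integers, and so on at most one bit of $w_0$. The number of evaluations is therefore at least
\[
\frac{9^k\,513^k}{6}=\frac16\Bigl(\frac94\Bigr)^k2052^k=\Omega(n^{1.1}),
\]
because $(9/4)^{10}>2052$.
\end{proof}

\section{Conclusion}

Stable flows can be computed to high accuracy in nearly linear time for piecewise polynomial mappings and for the analytic mappings of Corollary~\ref{cor:analytic}. For arbitrary monotone mappings given by an oracle, stable flows still exist, but no such algorithm does. We have not optimized the polylogarithmic factor in Theorem~\ref{thm:main} or the exponent in Theorem~\ref{thm:lower}. We leave open the true exponent of the oracle problem.

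\appendix
\begin{center}{\bf\Large Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

For $X,Y\ge0$ define nondecreasing functions with values in $[0,\infty]$ by
\[
\varphi_v(X)=\sup\{y:(x,y)\in\Gamma_v,\ x\le X\},\qquad
\psi_v(Y)=\sup\{x:(x,y)\in\Gamma_v,\ y\le Y\}.
\]
If $\varphi_v(X)$ is finite, then $(X,\varphi_v(X))$ is the last point of $\Gamma_v$ with $x\le X$. Likewise $(\psi_v(Y),Y)\in\Gamma_v$ if $\psi_v(Y)$ is finite. In particular,
\begin{equation}\label{eq:cross}
\psi_v(Y)\le X\quad\Longrightarrow\quad\varphi_v(X)\ge Y .
\end{equation}
Moreover,
\begin{equation}\label{eq:oncurve}
\bigl(\min\{X,\psi_v(Y)\},\ \min\{Y,\varphi_v(X)\}\bigr)\in\Gamma_v .
\end{equation}
Indeed, the parts of $\Gamma_v$ with $x\le X$ and with $y\le Y$ are initial parts, so one contains the other, and the smaller is bounded. If the first is the smaller, its last point $(X,\varphi_v(X))$ shows that $\varphi_v(X)\le Y$ and $X\le\psi_v(Y)$, and it is the point in \eqref{eq:oncurve}. The other case is symmetric.

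Consider vectors of offers $o$ and demands $d$ in $\prod_e[0,c(e)]$. Let $X_v$ be the sum of $o_e$ over the edges entering $v$, and $Y_v$ the sum of $d_e$ over the edges leaving $v$. Write $[x]_e=\min\{c(e),\max\{0,x\}\}$. For $e=uv$ put
\[
o_e'=\Bigl[\varphi_u(X_u)-\sum_{e'\succ_ue}d_{e'}\Bigr]_e,\qquad
d_e'=\Bigl[\psi_v(Y_v)-\sum_{e'\succ_ve}o_{e'}\Bigr]_e ,
\]
except that $o_e'=c(e)$ if $u=s$ and $d_e'=c(e)$ if $v=t$. The first sum is over edges leaving $u$ and the second over edges entering $v$. This map preserves the coordinatewise order on $(o,-d)$, so it has a fixed point. Let $f=\min\{o,d\}$ there.

For $u\in V$ and an edge $e$ leaving $u$ we have
\[
f(e)=\min\Bigl\{d_e,\ \max\Bigl\{0,\ \varphi_u(X_u)-\sum_{e'\succ_ue}d_{e'}\Bigr\}\Bigr\}.
\]
Thus $u$ meets the demands in order of preference, and $f_{out}(u)=\min\{Y_u,\varphi_u(X_u)\}$. Symmetrically, $f_{in}(u)=\min\{X_u,\psi_u(Y_u)\}$. By \eqref{eq:oncurve}, every vertex is on its curve.

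Suppose that a walk $(v_1,\dots,v_k)$ blocks $f$. Call an edge \emph{refused} if $f(e)=d_e<c(e)$. The first edge of the walk is refused. This is clear if $v_1=s$, or if a worse edge leaving $v_1$ has positive flow. If $v_1$ has spare output, then $\varphi_{v_1}(X_{v_1})\ge\varphi_{v_1}(f_{in}(v_1))>f_{out}(v_1)$, so $v_1$ meets all demands, and again the edge is refused.

Now let $e=uv$ be any refused edge. Then $v\ne t$, and
\[
\psi_v(Y_v)-\sum_{e'\succ_ve}o_{e'}\le d_e\le o_e .
\]
So every worse edge entering $v$ has zero demand and zero flow. Also $\psi_v(Y_v)\le X_v$. Hence $f_{in}(v)=\psi_v(Y_v)\ge\psi_v(f_{out}(v))$, and $v$ has no spare input. The walk therefore cannot end with $e$. By \eqref{eq:cross}, $v$ meets all demands, so every unsaturated edge leaving $v$ is refused. By induction the last edge of the walk is refused, a contradiction. \qed

\section{Proof of Lemma~\ref{lem:subdivide}}\label{app:subdivide}

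The linear arcs are already tame. Consider one unit interval of a curve arc, translated to $[0,1]$. Its polynomials satisfy $p',q'\ge\nu$ there. Put $R=8H\ge24$. For a subinterval $[x,x+\ell]$ write $\phi(z)=p'(x+\ell z)=\sum_j\phi_jz^j$. The subinterval \emph{passes} if
\[
\sum_{j\ge1}|\phi_j|R^j\le\phi_0/2,
\]
and the same holds for $q$. Starting from $[0,1]$, halve every interval that does not pass. Then rescale each final interval to unit length.

Suppose that an interval passes, and let $|z|<9$. Then $|\phi(z)|\ge\phi_0/2$. Since $j(9/R)^{j-1}\le1$ for $j\ge1$, we also have $|\phi'(z)|\le\phi_0/(2R)$. Thus $|\phi'|\le|\phi|/(8H)$ at all points at distance less than $8$ from $[0,1]$, and the rescaled piece is $8$-tame.

For $x\in[0,1]$ we have $\sum_{j\ge1}|p^{(j+1)}(x)|/j!\le B$ for some $1\le B\le2^{O(D+b)}$, and likewise for $q$. Every interval with $\ell R\le\nu/(2B)$ therefore passes. So the halving has depth $O(D+L)$. This gives the bounds on the derivatives and on the coefficients.

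To count the intervals, factor
\[
\frac{\phi(z)}{\phi_0}=\prod_i\Bigl(1+\frac{\ell z}{x-\zeta_i}\Bigr),
\]
where the $\zeta_i$ are the complex zeros of $p'$. If all of them are at distance at least $4DR\ell$ from $x$, then
\[
\sum_{j\ge1}\frac{|\phi_j|R^j}{\phi_0}\le\Bigl(1+\frac1{4D}\Bigr)^D-1<\frac12 .
\]
The same holds for $q$. The left ends of the intervals of length $\ell$ are multiples of $\ell$, so at most $2D(8DR+1)$ of these intervals fail. Each segment therefore yields $O(D^2H(D+L))$ pieces. Each test is an exact rational computation that takes $(DL)^{O(1)}$ bit operations. \qed

\section{Proof of Lemma~\ref{lem:arith}}\label{app:arith}

Let $d\ge2$, $\omega=4^{-d}$ and
\[
e_h=W\omega\,(14dW/\mu)^h .
\]
Choose $d$ so that $25e_H/\mu\le\delta$. Taking logarithms shows that $d=O(H\log(HW/\mu))$ suffices. In particular $\omega\le e_H\le\delta$.

We show by induction on $h$ that the functions of a cluster of height at most $h$ can be evaluated at grid points with error at most $e_h$, using only data stored with that cluster. For a leaf we evaluate its polynomials and round. Let $C$ have height $h\ge1$ and children $A,B$, and put $e=e_{h-1}$. The shifted functions of the children can be evaluated with error $2e$.

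\paragraph{Bisection.}
Let $\Psi$ have slope at least $\mu$ on an interval whose ends are grid points. Suppose that it has a zero there and can be evaluated with error $4e$. Bisect, moving the left end to the middle grid point if the computed value there is nonpositive, and the right end otherwise. The zero always stays within $4e/\mu$ of the current interval. So $O(d)$ evaluations give a grid point of the interval within
\[
\Delta=4e/\mu+\omega\le5e/\mu\le\delta/5
\]
of the zero.

\paragraph{The range.}
Let $y=\min\{\bar Q_A(\sigma_A),\bar P_B(\sigma_B)\}$, which we know within $2e$. Then $r^*$ is the sum of the zeros of $\bar Q_A-y$ and $\bar P_B-y$. Two bisections give $\tilde r$ with $|\tilde r-r^*|\le2\Delta$. Round $\tilde r-2\Delta$ down to the grid and truncate it to $[0,1]$. The result $r_C$ is at most $r^*$, and either equals $1$ or is at least $r^*-5\Delta$. This gives \eqref{eq:range}.

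\paragraph{Splitting.}
For a grid point $\tau\in[0,r_C]$, the number $\alpha(\tau)$ is the zero of $\alpha\mapsto\bar Q_A(\alpha)-\bar P_B(\tau-\alpha)$ on the interval
\[
[\max\{0,\tau-\sigma_B\},\ \min\{\tau,\sigma_A\}].
\]
Bisection gives a grid point $\tilde\alpha$ of this interval within $\Delta$ of it. With $\tau=\pi_C$ and $\tilde\beta=\tau-\tilde\alpha$, this gives \eqref{eq:approxsplit}.

\paragraph{The stored data.}
We treat $P_C$; the function $Q_C$ is handled in the same way. If $r_C=0$ there is nothing to store. Otherwise, when $C$ is created, we approximate $P_C$ at the $d+1$ Chebyshev points $r_C(1+\cos(i\pi/d))/2$. For each of them take a grid point $\tau\in[0,r_C]$ within $\omega$ of it, compute $\tilde\alpha$ as above, and store the computed value of $\bar P_A(\tilde\alpha)+\mu\tau$, rounded to the grid. The error is at most
\[
W\omega+W\Delta+2e+\omega\le9We/\mu .
\]
A join thus uses $O(d^2)$ evaluations at the two children, and none further down the tree.

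\paragraph{Evaluation.}
To evaluate $P_C$, we evaluate the polynomial of degree $d$ that interpolates the stored values, and return a grid value within $\omega$ of the result. After rescaling to $[0,1]$, the interpolation points are $\Omega(d^{-2})$ apart, so Lagrange's formula does this in $d^{O(1)}$ bit operations.

Since $P_C$ is $4$-tame, \eqref{eq:log} gives $|P_C'(z)|\le2W$ for $|z|<4$. By Cauchy's estimates, the Taylor polynomial of $P_C$ of degree $d$ at $0$ is within $2W\sum_{j\ge d}4^{-j}\le3W\omega$ of $P_C$ on $[0,r_C]\subseteq[0,1]$. In the maximum norm, interpolation at the Chebyshev points has operator norm at most $1+\frac2\pi\ln(d+1)\le d$ \cite[Theorem 15.2]{Tre}. The error of an evaluation is therefore at most
\[
d\cdot\frac{9We}{\mu}+(d+1)\cdot3W\omega+\omega\le\frac{14dWe}{\mu}=e_h .
\]
This completes the induction. \qed

\section{Proof of Corollary~\ref{cor:analytic}}\label{app:analytic}

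We construct a description of each $\Gamma_v$. Halve each interval $[x_{i-1},x_i]$ repeatedly. Stop at a part if its length is at most $\eps/16$, in which case we call it \emph{short}, or if its length is at most one eighth of its distance from $\{x_{i-1},x_i\}$. Only $O(1)$ parts are halved at each level, so there are $J=O(k_vL)$ parts in all. Let $\zeta$ be the largest power of two not exceeding $\eps/(32J)$.

Let $[x,x+\ell]$ be a part that is not short. The function $\theta\mapsto g_v(x+\ell\theta)$ is holomorphic and bounded by $2^b$ for $|\theta|<4$, so its $j$th Taylor coefficient is at most $2^b4^{-j}$ in modulus. We can therefore compute a polynomial of degree $O(L)$ with dyadic coefficients that is within $\zeta$ of its derivative on $[0,1]$. Add $\zeta$ and integrate from $0$. The result is nondecreasing, and it is within $2\zeta$ of $g_v(x+\ell\theta)-g_v(x)$.

On a short part, take a linear function of $\theta$ that vanishes at $0$ and has a nonnegative dyadic slope within $2\zeta$ of $g_v(x+\ell)-g_v(x)$. By the intermediate value theorem, every point of the exact chord is within horizontal distance $\eps/16$ of $\Gamma_v$.

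Use $x+\ell\theta$ as the first coordinate on each part, and translate each segment vertically so that it starts where the previous one ends. The accumulated vertical error is at most $2\zeta J\le\eps/16$, so this is a description of $\Gamma_v$. In total there are $O(KL)$ segments of degree $O(L)$. The second coordinates have a common denominator of $L^{O(1)}$ bits, so all coefficients have $L^{O(1)}$ bits, and the construction takes $KL^{O(1)}$ bit operations. Theorem~\ref{thm:main} now applies. \qed

\end{document}
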